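# Almost-Linear-Time Gromov Wasserstein with Global Guarantees using Low Rank Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gromov-Wasserstein (GW) problem aligns two point clouds using only their internal cost matrices. When these matrices have low rank, Scetbon, Peyré and Cuturi approach a stationary point with linear-time iterations, but nothing relates its loss to the global optimum. We show that the optimum itself can be approached at almost the same cost in the number of points. For clouds of sizes $n,m$ with costs of fixed ranks $d,d'$, a deterministic algorithm returns a coupling of loss at most $(1+\varepsilon)\,\mathrm{GW}$. Up to a polynomial in the bit length, it takes time $(n+m)^{1+o(1)}\varepsilon^{-dd'/2-O(d+d')}$ whenever one space has separated eigenvalues, or is close to a space of the same rank with no continuous symmetry. The other space may be adversarial and GW may be arbitrarily small. Under the Strong Exponential Time Hypothesis, the leading exponent $dd'/2$ is optimal, already for squared Euclidean costs. Continuous symmetries that move $s$ dimensions cost at most an extra factor $m^{s/2}$.

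## 1. Introduction

**Gromov-Wasserstein now scales...** The GW discrepancy (Mémoli, 2011) compares datasets that share no ambient space. The entropic solver of Peyré et al. (2016) takes cubic time per iteration. Scetbon et al. (2022) made iterations quadratic by factorizing the costs, and linear by also constraining the rank of the coupling. Dual formulations (Zhang et al., 2024; Rioux et al., 2026) have led to other fast solvers, such as the quadratic-time method of Houry et al. (2026).

**...but its fast solvers are local.** These methods offer stationarity. The rank constraint adds a bias of its own: between two isometric copies of an $n$-point metric space GW vanishes, while every coupling of rank less than $n$ has positive loss. GW is NP-hard in general (see Breitung et al., 2026), but that does not settle what low-rank costs allow.

**GW: from local to global solvers.** With low-rank costs, the loss depends only on a $d\times d'$ matrix of correlations. Ryner et al. (2023) search this space with cutting planes. Soubrier et al. (2026) reach additive error $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$ in fixed dimension. Gridding the non-convex directions of a quadratic program goes back to Vavasis (1992), whose error is measured against the range of the objective. Grohe et al. (2018) solve the permutation problem exactly for positive semidefinite matrices of bounded rank, if one has boundedly many distinct rows. For rigid registration, Dym and Kovalsky (2019) prove that branch and bound converges linearly at non-degenerate minima, with a constant that depends on the pair of clouds.

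**Challenges to reach relative error.** Additive guarantees say least when the clouds match well. For two samples of the same distribution, GW tends to zero with $n$. A relative guarantee faces three obstacles. *(i)* The usual expansion of the loss is a difference of large terms, so the error of a fast optimal transport (OT) solver can exceed GW itself. *(ii)* The eigenvalues of the costs have both signs and arbitrary ratios. *(iii)* The number of alignments to inspect must be bounded uniformly in $n$ and in the precision.

**Our contributions: global GW in almost-linear time, with a sharp exponent.** We first write the loss as a sum of nonnegative terms whose linearizations are squared Euclidean OT problems with values of the right order. This removes *(i)* and *(ii)*. We then show that symmetry controls the number of near-optimal alignments at every scale, which removes *(iii)*. Together these give a $(1+\varepsilon)$-approximation in almost-linear time (Theorem 1). It covers samples of any density with a fourth moment and finitely many symmetries (Corollary 1). Finally, we prove that its dependence on $\varepsilon$ is optimal to leading order (Theorem 2). We know of no earlier almost-linear relative guarantee in this generality, and of no earlier lower bound on this exponent.

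## 2. Background on Gromov-Wasserstein

**Comparing weighted cost matrices.** Let $a\in\mathbb R^n$, $b\in\mathbb R^m$ be positive probability vectors, $\Pi_{a,b}$ their couplings, and $A,B$ symmetric matrices. Set
$$\mathcal Q_{A,B}(P):=\sum_{i,j,i',j'}(A_{ii'}-B_{jj'})^2P_{ij}P_{i'j'},\qquad \mathrm{GW}:=\min_{P\in\Pi_{a,b}}\mathcal Q_{A,B}(P).$$
We drop the subscripts when they are clear. The same definition applies to square-integrable kernels on probability spaces. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, $W_2$ for the Wasserstein distance, and $g\alpha$ for the image of a measure $\alpha$ under a map $g$.

**Assumption 1** (Scetbon et al., 2022). *The costs are given as $A=A_1A_2^T$ and $B=B_1B_2^T$, with $A_1,A_2\in\mathbb R^{n\times d}$ and $B_1,B_2\in\mathbb R^{m\times d'}$.*

Squared Euclidean distances in $\mathbb R^p$ satisfy this with $d=p+2$. Weights and factors are rationals with a common denominator $U$, and $U$ and all numerators have at most $L$ bits. Running times count bit operations. Unless stated otherwise, constants $C$ and $O(\cdot)$ depend only on $d,d'$.

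**Spectral coordinates.** We may take $d,d'\ge1$ to be the exact ranks. Diagonalize the kernels in $L^2(a)$ and $L^2(b)$:
$$A_{ii'}=\sum_{k\le d}\lambda_ku_k(i)u_k(i'),\qquad B_{jj'}=\sum_{l\le d'}\mu_lv_l(j)v_l(j'),$$
with orthonormal families $(u_k)$, $(v_l)$ and nonzero eigenvalues. Put $w_{kl}:=(\lambda_k^2+\mu_l^2)^{1/2}$. After a linear-time pass over the factors, these quantities come from eigenproblems of bounded size. They lie in a real number field of bounded degree and have $O(L)$-bit descriptions, so we compute with them exactly.

**Roadmap.** In §3 we minimize the loss near a prescribed correlation matrix. In §4 we bound the number of matrices worth trying. We combine both in §5 and give the lower bound in §6. Proofs are in Appendix A.

## 3. Low-rank Costs as Squared Distances

**A loss without cancellation.** For a coupling $P$, define $d\times d'$ matrices by
$$M_{kl}(P):=\sum_{i,j}P_{ij}u_k(i)v_l(j),\qquad z_{kl}(P):=w_{kl}M_{kl}(P).$$
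Let $E$ be the operator that multiplies entry $(k,l)$ by $(\lambda_k-\mu_l)/w_{kl}$, so that $\|E\|\le\sqrt2$. Set
$$R(P):=\sum_k\lambda_k^2\Big(1-\sum_lM_{kl}^2\Big)+\sum_l\mu_l^2\Big(1-\sum_kM_{kl}^2\Big).$$
Every bracket is nonnegative, by Bessel's inequality in $L^2(P)$.

**Proposition 1.** *We have $\mathcal Q(P)=R(P)+|Ez(P)|^2$. Moreover, for each $y\in\mathbb R^{d\times d'}$ there are explicit points $p_i,q_j\in\mathbb R^{d+d'}$ such that, for all couplings $P$,*
$$\mathcal L_y(P):=R(P)+|z(P)-y|^2=\sum_{i,j}P_{ij}|p_i-q_j|^2.$$

The last identity has no additive constant, so relative accuracy for OT is relative accuracy for $\mathcal L_y$.

**Almost-linear OT.** Call a coupling *integral* if its entries are multiples of $1/U$. The next statement combines known tools. Cabello et al. (2024) similarly pair compressed geometric graphs with fast flows.

**Proposition 2.** *For $0<\delta\le1$, an integral coupling that minimizes $\mathcal L_y$ within a factor $1+\delta$ can be computed deterministically in time $((n+m)\delta^{-d-d'})^{1+o(1)}$, times a polynomial of absolute degree in the bit lengths. It has $O((n+m)\delta^{-d-d'})$ nonzero entries.*

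**A convex majorant.** Define
$$\mathcal F_y(P):=\mathcal Q(P)+|z(P)-y|^2=\mathcal L_y(P)+|Ez(P)|^2.$$
This function is convex. Up to a constant, its linearization at $P$ is $\mathcal L_{y-E^2z(P)}$. We can therefore run Frank-Wolfe with an inexact oracle (Jaggi, 2013), and the proof shows that all iterates stay at the scale of the minimum.

**Proposition 3.** *For $0<\varepsilon\le1$, $O(\varepsilon^{-1}\log(2/\varepsilon))$ calls to Proposition 2 with $\delta=\varepsilon/3000$ produce a convex combination $P_y$ of integral couplings with $\mathcal F_y(P_y)\le(1+\varepsilon)\min\mathcal F_y$.*

## 4. Counting Near-optimal Alignments

Let $Z_t:=\{z(P):\mathcal Q(P)\le t^2\}$. An instance is *$(\mathcal N,K)$-coverable*, with $K\ge1$, if for every $t>0$ the set $Z_t$ lies in $\mathcal N$ balls of radius $Kt$.

**Rotations onto a finite set.** Call a probability measure $\alpha$ on $\mathbb R^k$ *isotropic* if $\int xx^T\,d\alpha=I$. The usual way to list candidate rotations guesses the images of $k-1$ points (see e.g. Joshi et al., 2011), which gives $m^{k-1}$ candidates. The correct exponent is $k/2$.

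**Proposition 4.** *Let $\alpha$ be isotropic on $\mathbb R^k$ and let $\beta$ be supported on at most $m$ points. For every $\eta>0$, the set $\{g\in O(k):W_2(g\alpha,\beta)\le\eta\}$ is covered by $C_k\,m^{k/2}$ balls of radius $\eta$.*

For even $k$, regular polygons in $k/2$ orthogonal planes attain this order. The proof uses a Brascamp-Lieb inequality on $O(k)$. Such inequalities are due to Barthe et al. (2011) for orthonormal frames, and Bennett et al. (2020) give a general local theory. We prove the uniform version that we need directly.

**Separated eigenvalues.** For $0<\gamma\le1/2$, let $s_\gamma$ be the number of indices $k$ such that $|\lambda_k-\lambda_{k'}|\le\gamma\max(|\lambda_k|,|\lambda_{k'}|)$ for some $k'\neq k$. Gaps are relative, so very small eigenvalues are allowed. As in spectral matching (Umeyama, 1988), an isolated eigenvalue leaves only a sign to choose.

**Proposition 5.** *For every $\gamma\in(0,1/2]$, every instance is $(Cm^{s_\gamma/2},C/\gamma)$-coverable.*

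**Continuous symmetries.** Repeated eigenvalues need not create many alignments, as the uniform law on a square shows. A *reference space of rank $d$* is a probability space with a kernel $u^0(x)^T\Lambda_0u^0(x')$, where $\Lambda_0$ is an invertible diagonal $d\times d$ matrix and the law $\alpha_0$ of $u^0$ is isotropic. Its symmetry group is
$$H:=\{g\in O(d):g\Lambda_0=\Lambda_0g,\ g\alpha_0=\alpha_0\}.$$
Its *symmetry dimension* $s$ is the codimension of the subspace fixed by the identity component $H^0$. Thus $s=0$ exactly when $H$ is finite.

**Proposition 6.** *For each reference space of rank $d$ and each $d'$, there are $\delta_0,C>0$ with the following property. If $A$ has rank at most $d$ and $(a,A)$ has GW discrepancy less than $\delta_0$ from the reference, then for every $(b,B)$ of rank at most $d'$ the instance is $(Cm^{s/2},C)$-coverable.*

The covering holds at all scales, including those far below the distance to the reference.

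## 5. Almost-Linear Time GW

We search over $y$ by branch and bound, in the spirit of Dym and Kovalsky (2019). The threshold $q_0=2^{-CL}$ is fixed in Appendix A.6.

> **Algorithm 1: Global GW.** *Inputs:* $a,b,A_1,A_2,B_1,B_2$ and $\varepsilon\le1/8$, a power of two.
>
> 1. Start from one cube in $\mathbb R^{d\times d'}$, of side $2^{O(L)}$, that contains all $z(P)$.
> 2. Let $t$ be $dd'$ times the current side length. For each current cube, with center $y$, compute $P_y$ by Proposition 3.
> 3. Discard the cubes with $\mathcal F_y(P_y)>4t^2/\varepsilon$. If some remain and $t^2>\varepsilon q_0$, split each into $2^{dd'}$ cubes and return to Line 2.
> 4. Take the computed $P_y$ of least loss. By Carathéodory's theorem, select at most $dd'+1$ of its integral couplings whose convex hull contains a coupling with the same $z$.
> 5. Return an exact minimizer of $\mathcal Q$ on that hull.

**Theorem 1.** *Under Assumption 1, for every $\varepsilon\in(0,1)$, Algorithm 1, run with a parameter in $[\varepsilon/16,\varepsilon/8]$, deterministically returns a coupling $P$ with $O((n+m)\varepsilon^{-d-d'})$ nonzero entries and*
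$$\mathcal Q(P)\le(1+\varepsilon)\,\mathrm{GW}.$$
*Let $\mathcal T:=(n+m)^{1+o(1)}\,\varepsilon^{-dd'/2-d-d'-c}\,L^c$, where $c$ is an absolute constant. The running time is at most:*

*(i) $C\gamma^{-dd'}m^{s_\gamma/2}\,\mathcal T$, for every $\gamma\in(0,1/2]$;*

*(ii) $Cm^{s/2}\,\mathcal T$ under the hypotheses of Proposition 6, where $C$ also depends on the reference.*

The algorithm is told neither $\gamma$ nor the reference. It is almost linear if $s_\gamma=0$ for a fixed $\gamma$, or if $s=0$. On arbitrary inputs its exponent in $n+m$ is at most $1+\min(d,d')/2+o(1)$, since the two spaces can be exchanged.

**Sampled data.** Sampling and rounding do not take the input out of case (ii).

**Corollary 1.** *Let $\rho$ be a law on $\mathbb R^p$ with a finite fourth moment, carried by no sphere or hyperplane, and preserved by only finitely many isometries. Let $A$ be the squared Euclidean cost of the first $n$ points of an i.i.d. sequence from $\rho$, rounded to multiples of $1/n$, with uniform weights. Almost surely, for all large $n$, Algorithm 1 takes time $C_{\rho,d'}\mathcal T$ against every $(b,B)$ of rank at most $d'$, even one chosen after seeing the sample.*

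Examples include uniform laws on polytopes and Gaussians with distinct covariance eigenvalues.

**General second cost.** The second matrix need not be factorized if it can be applied quickly.

**Proposition 7.** *Let $A$ have rank at most $d$, let $B$ be any symmetric matrix with entries in the format of §2, and set $r=d+\lceil16d/\delta^2\rceil$. Using $O_r(L)$ products with $B$ and time $O_r(m)\,\mathrm{poly}(L)$, one can compute a factorized symmetric $B'$ of rank at most $2r$ with the following property. With probability at least $9/10$, there is $e\ge0$ such that $\mathcal Q_{A,B}$ and $\mathcal Q_{A,B'}+e$ agree within a factor $(1+\delta)^2$ on all couplings.*

For fixed $\varepsilon$, the almost-linear cases of Theorem 1 thus extend to matching a point cloud with the adjacency matrix of a sparse graph.

## 6. Optimality of the Exponent

The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001) states that for each $\delta>0$ there is $q$ such that $q$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$. For randomized algorithms, we assume its randomized form.

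**Theorem 2.** *Assume SETH, and fix $p,p'\ge1$, $\sigma\ge1$ and $\tau\ge0$. Suppose an algorithm estimates GW within a factor $1+\varepsilon$, for squared Euclidean costs in $\mathbb R^{p+3}$ and $\mathbb R^{p'+3}$, in time $(n+m)^\sigma\varepsilon^{-\tau}\mathrm{poly}(L)$. Then*
$$\tau\ge(pp'-\sigma)/2.$$
*This holds even if the inputs are restricted to those with $s_\gamma=0$, for some $\gamma=\gamma(p)>0$.*

These costs have ranks at most $d=p+5$ and $d'=p'+5$. On this class, the best exponent of $1/\varepsilon$ for an almost-linear algorithm is therefore $dd'/2\pm O(d+d')$.

The reduction stores about $\frac12\log_2(1/\varepsilon)$ Boolean variables in each entry of the correlation matrix. Alternating cycles in the coupling read off linear forms of these entries, and a Fourier expansion expresses the clauses through such forms. The closest earlier result we know is the parameterized hardness of norm maximization over polytopes (Knauer et al., 2015).

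**Discussion.** The low-rank cost assumption of Scetbon et al. (2022) supports global optimization in almost-linear time, with sparse couplings in place of low-rank ones. The result has limits. Its constants grow quickly with the rank, those of Proposition 6 are not explicit, and the flow algorithm it calls is not practical, so we report no experiments. We do not obtain almost-linear time near a continuous symmetry, and we do not prove that every algorithm must pay the factor $m^{s/2}$ there.

# Supplementary material

## A. Proofs

### A.1. Proof of Proposition 1

Let $c_0=\sum\lambda_k^2+\sum\mu_l^2$, so that $R=c_0-|z|^2$. Expanding the square gives $\mathcal Q=c_0-2\sum\lambda_k\mu_lM_{kl}^2$. The first claim follows from $2\lambda_k\mu_l=w_{kl}^2-(\lambda_k-\mu_l)^2$.

Put $Y_{kl}=y_{kl}/w_{kl}$ and
$$p_i=\big(\mathrm{diag}(\lambda)\,u(i),\ \mathrm{diag}(\mu)\,Y^Tu(i)\big),\qquad q_j=\big(\mathrm{diag}(\lambda)\,Yv(j),\ \mathrm{diag}(\mu)\,v(j)\big).$$
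By orthonormality, $\sum P_{ij}|p_i-q_j|^2=c_0-2\langle y,z\rangle+|y|^2=R+|z-y|^2$. ∎

### A.2. Proof of Proposition 2

We use two published results.

* *Well-separated pairs* (Callahan and Kosaraju, 1995). For $N$ distinct points in $\mathbb R^D$, with $D$ fixed, $O(N\log N+N\delta^{-D})$ operations produce a binary tree with the points as leaves and $O(N\delta^{-D})$ ordered pairs of nodes. Each ordered pair of distinct points lies below exactly one node pair. The squared distances below a node pair agree within a factor $1+\delta/3$.
* *Minimum-cost flow* (van den Brand et al., 2023). On $N$ arcs, with integer demands and capacities at most $U$ and integer costs at most $U'$, an optimal integral flow can be found deterministically in time $N^{1+o(1)}\log U\log U'$.

Apply the first result to the distinct locations of the $p_i,q_j$. Take one copy of the tree directed upwards and one directed downwards, with zero costs. Attach the supplies $Ua_i$ to leaves of the first copy and the demands $Ub_j$ to leaves of the second. Join the two copies of each leaf at zero cost.

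For each node pair, add an arc from the first copy to the second. Give it a dyadic cost between the largest squared distance below the pair and $1+\delta$ times the smallest. Nonzero squared distances are algebraic numbers of bounded degree, so these costs need a number of bits linear in that of the data and in $\log(1/\delta)$. Every $i$ can reach every $j$, and every such path costs between $|p_i-q_j|^2$ and $(1+\delta)|p_i-q_j|^2$. An optimal flow therefore decomposes into a coupling of the required accuracy.

To find that coupling, process each tree from the leaves, concatenating linked lists of unassigned masses. Each crossing arc removes a prefix of its node's list and splits at most one item. Then match greedily the two lists assigned to each crossing arc. The work and the output size are linear in the number of arcs. ∎

### A.3. Proof of Proposition 3

Let $P^*$ minimize $\mathcal F_y=R+|z-y|^2+|Ez|^2$, with value $\phi^2$. Let $P_0$ be the output of Proposition 2 for $\mathcal L_y$. Given $P_h$, write $z_h=z(P_h)$ and $y_h=y-E^2z_h$. Let $S_h$ be the output for $\mathcal L_{y_h}$, and set $P_{h+1}=(1-\delta)P_h+\delta S_h$. Write $e_h=\mathcal F_y(P_h)-\phi^2$.

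Since $\mathcal L_y(P_0)\le2\phi^2$, we have $|z_0-z(P^*)|\le(\sqrt2+1)\phi$. Hence $|Ez_0|\le(3+\sqrt2)\phi$ and $e_0\le24\phi^2$.

Suppose $e_h\le24\phi^2$. Then $|z_h-y|\le5\phi$ and $|y_h-y|\le8\phi$. As $\sqrt{\mathcal L_y}$ is 1-Lipschitz in $y$, we get $\mathcal L_{y_h}(P^*)\le81\phi^2$. Consequently
$$\mathcal L_{y_h}(S_h)\le\mathcal L_{y_h}(P^*)+81\delta\phi^2,\qquad|z(S_h)-y_h|\le13\phi,\qquad|z(S_h)-z_h|\le26\phi.$$
For every coupling $S$ and $\theta\in[0,1]$,
$$\mathcal F_y((1-\theta)P_h+\theta S)=\mathcal F_y(P_h)+\theta\big(\mathcal L_{y_h}(S)-\mathcal L_{y_h}(P_h)\big)+\theta^2|E(z(S)-z_h)|^2.$$
Taking $(S,\theta)=(P^*,1)$ gives $\mathcal L_{y_h}(P^*)-\mathcal L_{y_h}(P_h)\le-e_h$. Taking $(S_h,\delta)$ then gives
$$e_{h+1}\le(1-\delta)e_h+(81+1352)\delta^2\phi^2.$$
This preserves $e_h\le24\phi^2$ and implies $e_h\le\big(24(1-\delta)^h+1433\delta\big)\phi^2$. The right side is at most $\varepsilon\phi^2$ once $h\ge\delta^{-1}\log(48/\varepsilon)$. ∎

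### A.4. Proof of Proposition 4

Let $\mathsf h$ and $\sigma$ be the uniform probability measures on $O(k)$ and $S^{k-1}$.

**Lemma 1.** *Let $x_1,\dots,x_k\in S^{k-1}$ satisfy $|\det(x_1,\dots,x_k)|\ge c>0$. For open sets $S_i\subset S^{k-1}$,*
$$\mathsf h\{g:gx_i\in S_i\text{ for all }i\}\le C_{k,c}\prod_i\sigma(S_i)^{1/2}.$$

*Proof.* The case $k=1$ is immediate, and we argue by induction. Cover $O(k)$ by boundedly many open balls of radius $c/(2k)$, and treat each separately. For a ball centered at $g_0$, intersect $S_i$ with the open $c/(2k)$-neighborhood of $g_0x_i$. By multilinearity we may thus assume
$$|\det(y_1,\dots,y_k)|\ge c/2\quad\text{whenever all }y_i\in S_i.\tag{1}$$

For $j\ge2$, write $x_j=t_jx_1+r_jx_j'$, with $x_j'$ a unit vector orthogonal to $x_1$ and $r_j=(1-t_j^2)^{1/2}$. Then $r_j\ge c$ and $|\det(x_2',\dots,x_k')|\ge c$. Let $f_j(p)$ be the probability that $t_jp+r_j\omega\in S_j$, for $\omega$ uniform on the unit sphere of $p^\perp$. Given $gx_1=p$, the map $g$ is a uniform isometry from $x_1^\perp$ to $p^\perp$. By induction and Cauchy-Schwarz, the measure to be bounded is at most
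$$C\int_{S_1}\prod_{j\ge2}f_j^{1/2}\,d\sigma\le C\sigma(S_1)^{1/2}\Big(\int_{S_1}\prod_{j\ge2}f_j\,d\sigma\Big)^{1/2}.\tag{2}$$

Let $f_j^\delta(p)=\sigma\{y\in S_j:|\langle y,p\rangle-t_j|<\delta\}$. The density of $\langle y,p\rangle$ is continuous at $t_j$, where it is bounded below in terms of $k,c$. Since $S_j$ is open, the measure of its slice $\langle y,p\rangle=t$ is lower semicontinuous in $t$. Hence $f_j\le C\liminf_{\delta\to0}f_j^\delta/\delta$.

Fix $y_j\in S_j$ for $j\ge2$. On $S_1$, the map $p\mapsto(\langle y_j,p\rangle)_{j\ge2}$ has Jacobian $|\det(p,y_2,\dots,y_k)|\ge c/2$, by (1). It is at most two-to-one, because a line meets the sphere at most twice. The area formula and Fubini's theorem give
$$\int_{S_1}\prod_{j\ge2}f_j^\delta\,d\sigma\le C\delta^{k-1}\prod_{j\ge2}\sigma(S_j).$$
Fatou's lemma and (2) conclude. ∎

Let $\mathcal G_\eta=\{g:W_2(g\alpha,\beta)\le\eta\}$, and assume $\eta\le1$, the other case being trivial. Let $Y$ be the set of directions of the atoms of $\beta$, with an arbitrary direction for an atom at $0$. Let $\theta$ have the law of $x/|x|$ under $|x|^2d\alpha/k$. For $x\ne0$ and any atom $y$, we have $|x|\,\mathrm{dist}(gx/|x|,Y)\le2|gx-y|$. Thus
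$$\mathbb E\,\mathrm{dist}(g\theta,Y)^2\le4\eta^2/k\qquad(g\in\mathcal G_\eta).$$

Take independent copies $\theta_1,\dots,\theta_k$. Since $\mathbb E\,\theta\theta^T=I/k$, their squared determinant has mean $\kappa=k!/k^k$. It is at most 1, so it is at least $\kappa/2$ with probability at least $\kappa/2$.

Let $S$ be the open $4\eta/\sqrt\kappa$-neighborhood of $Y$ in the sphere. For $g\in\mathcal G_\eta$, Markov's inequality shows that some $g\theta_i$ misses $S$ with probability at most $\kappa/4$. So with probability at least $\kappa/4$ the determinant is large and all $g\theta_i$ lie in $S$. Integrating over $g$ and applying Lemma 1,
$$\tfrac\kappa4\,\mathsf h(\mathcal G_\eta)\le C\sigma(S)^{k/2}\le Cm^{k/2}\eta^{k(k-1)/2}.$$
This bound holds for all $\eta>0$.

By isotropy, $W_2(g\alpha,g'\alpha)\le|g-g'|$. The open balls of radius $\eta/2$ around a maximal $\eta$-separated subset of $\mathcal G_\eta$ are disjoint and lie in $\mathcal G_{3\eta/2}$. Each has measure at least $\eta^{k(k-1)/2}/C$, so there are at most $Cm^{k/2}$ of them. ∎

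### A.5. Proofs of Propositions 5 and 6

Call a partition of $\{1,\dots,d\}$ a *$\gamma$-partition* if $|\lambda_k-\lambda_{k'}|>\gamma\max(|\lambda_k|,|\lambda_{k'}|)$ across classes and $|\lambda_k|\le2^d|\lambda_{k'}|$ within classes. For a class $I$, set
$$J_I=\{l:|\mu_l-\lambda_k|\le\gamma|\lambda_k|/2\text{ for some }k\in I\},\qquad\rho_I=\tfrac12\min_{k\in I}|\lambda_k|,\qquad\eta_I=\frac{6t}{\gamma\rho_I}.$$
The sets $J_I$ are disjoint. On the block $I\times J_I$ we have $|\lambda_k|,|\mu_l|\ge\rho_I$ and $w_{kl}\le C\rho_I$. None of these objects depends on $P$. The next lemma also holds when the first space is a reference space.

**Lemma 2.** *Let $\mathcal Q(P)\le t^2$. The part of $z(P)$ outside the blocks has norm at most $5t/\gamma$. If $\eta_I<1$, then $|J_I|=|I|$, and some orthogonal matrix $g_I$ satisfies*
$$\mathbb E_P|g_Iu_I-v_{J_I}|^2\le\eta_I^2,\qquad|M_{I\times J_I}-g_I^T|\le\eta_I.$$

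*Proof.* Outside the blocks, $w_{kl}\le2|\lambda_k|+|\lambda_k-\mu_l|\le5|\lambda_k-\mu_l|/\gamma$. Since $|Ez|\le t$, the first claim follows.

Write $J=J_I$ and $M_0=M_{I\times J}$. Then
$$\rho_I^2\big(|I|+|J|-2|M_0|^2\big)\le\sum_{k\in I}\lambda_k^2\Big(1-\sum_{l\in J}M_{kl}^2\Big)+\sum_{l\in J}\mu_l^2\Big(1-\sum_{k\in I}M_{kl}^2\Big)\le R+\frac{25t^2}{\gamma^2}\le\rho_I^2\eta_I^2.$$
The singular values $\sigma_i$ of $M_0$ are at most 1, so $|M_0|^2\le\min(|I|,|J|)$. If $\eta_I<1$, this forces $|I|=|J|$. Let $g_I^T$ be an orthogonal polar factor of $M_0$. Then
$$\mathbb E_P|g_Iu_I-v_J|^2=2\sum(1-\sigma_i)\le2\sum(1-\sigma_i^2)\le\eta_I^2,$$
and $|M_0-g_I^T|^2=\sum(1-\sigma_i)^2\le\eta_I^2$. ∎

*Proof of Proposition 5.* Join $k,k'$ when $|\lambda_k-\lambda_{k'}|\le\gamma\max(|\lambda_k|,|\lambda_{k'}|)$. The components form a $\gamma$-partition whose non-singleton classes have total size $s_\gamma$.

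If $\eta_I\ge1$, the corresponding block of $z$ has norm at most $C\rho_I\le Ct/\gamma$. Otherwise, apply Lemma 2 and then Proposition 4 to the laws of $u_I$ and $v_{J_I}$. The block lies within $C\rho_I\eta_I\le Ct/\gamma$ of one of $Cm^{|I|/2}$ matrices. Two matrices suffice when $|I|=1$. Take the product of these lists. ∎

*Proof of Proposition 6.* Constants now depend on the reference. Let $G$ be the group of orthogonal matrices commuting with $\Lambda_0$. Choose $\gamma\le1/2$ so that distinct eigenvalues of $\Lambda_0$ have relative gap greater than $4\gamma$.

*Reduction to $G$.* Apply Lemma 2 to the reference and $(a,A)$, with the eigenspaces of $\Lambda_0$ as classes. For small $\delta_0$, an eigenvalue of multiplicity $k$ has exactly $k$ eigenvalues of $A$ within relative distance $\gamma/2$. By the rank hypothesis, these exhaust the nonzero spectrum of $A$. The groups form a $\gamma$-partition for $A$. After reindexing, the law $\alpha$ of $u$ is within $C\sqrt{\delta_0}$ of $G\alpha_0$ in $W_2$.

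Now apply Lemma 2 to $(a,A)$ and $(b,B)$ with this partition. All $\rho_I$ are bounded above and below. For any fixed $t_0>0$ and $t\ge t_0$, one ball of radius $Ct$ covers $Z_t$.

For $t<t_0$ with $t_0$ small and $Z_t\ne\emptyset$, let $\beta$ be the law of $(v_{J_I})_I$. Then $Z_t$ lies within $Ct$ of a $C$-Lipschitz image of the nonempty set
$$\mathcal G=\{g\in G:W_2(g\alpha,\beta)\le Ct\}.$$
It remains to cover $\mathcal G$.

*Reduction to $H$.* Define $\Psi_r(\nu)=\big(\int e^{-|x|^2}x^{\otimes j}\,d\nu\big)_{j\le r}$. This map is Lipschitz for $W_2$ and equivariant for the orthogonal action of $G$ on tensors. The stabilizers of $\Psi_r(\alpha_0)$ decrease with $r$. Their intersection is $H$, since $e^{-|x|^2}d\alpha_0$ is determined by its moments. A decreasing sequence of compact Lie groups is eventually constant, so we can fix $\Psi=\Psi_r$ such that $\psi=\Psi(\alpha_0)$ has stabilizer $H$.

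The orbit $G\psi$ is a compact embedded copy of $G/H$. Therefore
$$\mathrm{dist}(g,H)\le C|g\psi-\psi|\qquad(g\in G).\tag{3}$$
On a small tubular neighborhood, the nearest-point projection onto this orbit is Lipschitz and equivariant. For small $\delta_0,t_0$, both $\Psi(\alpha)$ and $\Psi(\beta)$ lie in that neighborhood. Write their projections as $g_\alpha\psi$ and $g_\beta\psi$.

Replace $\alpha,\beta$ by $g_\alpha^{-1}\alpha,g_\beta^{-1}\beta$. This moves $\mathcal G$ isometrically and makes both projections equal to $\psi$. Each $g\in\mathcal G$ now satisfies $|g\psi-\psi|\le Ct$, so it is within $Ct$ of $H$ by (3).

*Covering.* Let $h_1,\dots,h_e$ represent $H/H^0$. Each $g\in\mathcal G$ is within $Ct$ of some $h_jh$ with $h\in H^0$, and then $W_2(h\alpha,h_j^{-1}\beta)\le Ct$. Let $V$ be the $s$-dimensional orthogonal complement of the fixed space of $H^0$. The element $h$ preserves $V$ and is determined by $h|_V$. Projection onto $V$ commutes with $h$, contracts $W_2$ and keeps $\alpha$ isotropic. Proposition 4 in $V$ covers the possible $h$ by $Cm^{s/2}$ balls of radius $Ct$. If $s=0$, then $h=I$. ∎

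### A.6. Proofs of Theorem 1 and Corollary 1

We take $\varepsilon\le1/8$ and prove the ratio $1+3\varepsilon$.

*The last step.* On the hull of at most $dd'+1$ integral couplings $S_i$, the loss is $\theta^T\Gamma\theta$, with $\theta$ in the simplex and $\Gamma_{ij}=c_0-2\langle AS_iB,S_j\rangle$. These are $O(L)$-bit rationals, computable from the factors in time linear in the supports.

Take a minimizer of minimal support. On that support it solves $\Gamma\theta=\kappa\mathbf1$, $\mathbf1^T\theta=1$, and it is the only solution. Otherwise the loss would be constant along a line, and we could shrink the support. Line 5 can thus be executed by enumerating supports. By Cramer's rule, its value $q$ is either $0$ or at least $q_0:=2^{-CL}$.

*Accuracy.* Let $P^*$ be optimal. Follow a nested sequence of cubes containing $z(P^*)$ down to the last one evaluated. Its center satisfies $|y-z(P^*)|\le t$, so
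$$q\le\mathcal Q(P_y)\le\mathcal F_y(P_y)\le(1+\varepsilon)(\mathrm{GW}+t^2).$$
If this cube was discarded, then $4t^2/\varepsilon<2(\mathrm{GW}+t^2)$. Hence $t^2<\varepsilon\,\mathrm{GW}$ and $q\le(1+\varepsilon)^2\mathrm{GW}$.

Otherwise $t^2\le\varepsilon q_0$. Then either $q=0$, or $q\le(1+\varepsilon)(\mathrm{GW}+\varepsilon q)$. In all cases $q\le(1+3\varepsilon)\mathrm{GW}$.

*Time.* There are $O(L+\log(1/\varepsilon))$ levels. Put $t'=2t/\sqrt\varepsilon$. A retained center is within $t'$ of $Z_{t'}$, and centers lie on a grid of step $t/(dd')$. On an $(\mathcal N,K)$-coverable instance, each level therefore evaluates at most $C\mathcal NK^{dd'}\varepsilon^{-dd'/2}$ cubes. All numbers have $O(L+\varepsilon^{-2})$ bits. By Propositions 2 and 3, the total time is $C\mathcal NK^{dd'}\mathcal T$. Line 4 is Gaussian elimination and is dominated by this bound. Propositions 5 and 6 give (i) and (ii). ∎

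For Corollary 1, the functions $1,x_1,\dots,x_p,|x|^2$ are linearly independent in $L^2(\rho)$. So $|x-x'|^2$ defines a reference of rank $p+2$, and $u^0$ is an invertible linear image of $(1,x,|x|^2)$. An element of $H$ permutes the closed set $u^0(\mathrm{supp}\,\rho)$ and preserves the kernel. It thus induces an isometry of $\mathbb R^p$ preserving $\rho$. That isometry determines it, because $u^0(\mathrm{supp}\,\rho)$ spans $\mathbb R^{p+2}$. Hence $H$ is finite.

The rounded empirical measures converge to $\rho$ in $W_4$ almost surely, and so in GW by Cauchy-Schwarz. Theorem 1(ii) applies with $s=0$. ∎

### A.7. Proof of Proposition 7

Assume $m>r$, since otherwise $B'=B$ works. Let $\mathcal B$ be the operator of $B$ on $L^2(b)$, with $|\mu_1|\ge|\mu_2|\ge\cdots$, and let $V$ hold its first $r$ eigenfunctions. We use subspace iteration (Halko et al., 2011). Draw $\Omega\in\{1,\dots,10r\}^{m\times r}$ uniformly.

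Every unit $f\in L^2(b)$ has a coordinate with $b_j|f(j)|\ge2^{-L}$. Its inner product with a column of $\Omega$ thus has modulus below $2^{-L-1}$ with probability at most $1/(10r)$. So, with probability at least $9/10$, each column of $V^*\Omega$ is at distance at least $2^{-L-1}$ from the span of the others. In that case $\|(V^*\Omega)^{-1}\|\le\sqrt r\,2^{L+1}$.

Let $K$ project onto the orthogonal complement of the range of $\mathcal B^h\Omega$. By Jensen's inequality,
$$\|K\mathcal B\|^h\le\|K\mathcal B^h\|=\big\|K\mathcal B^h\big(I-\Omega(V^*\Omega)^{-1}V^*\big)\big\|\le C_r2^L|\mu_{r+1}|^h,$$
since the last factor maps into $\ker V^*$. With $h=O_r(L)$ we get $\|K\mathcal BK\|\le2|\mu_{r+1}|$. Set $\mathcal B'=\mathcal B-K\mathcal BK$ and $e=|K\mathcal BK|^2$, in the Hilbert-Schmidt norm. The kernel $B'$ has rank at most $2r$ and factors with $O_r(L^2)$ bits.

View all operators in $L^2(P)$, extended by zero, so that $\mathcal Q_{A,B}=|\mathcal A-\mathcal B|^2$. Eckart-Young gives $\mathcal Q_{A,B}\ge(r-d)\mu_{r+1}^2$. The operator $K(\mathcal A-\mathcal B')K=K\mathcal AK$ has rank at most $d$, hence nuclear norm at most $(d\,\mathcal Q_{A,B'})^{1/2}$. Therefore
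$$|\mathcal Q_{A,B}-\mathcal Q_{A,B'}-e|=2|\langle\mathcal A-\mathcal B',K\mathcal BK\rangle|\le4|\mu_{r+1}|\sqrt{d\,\mathcal Q_{A,B'}}\le\delta\sqrt{\mathcal Q_{A,B}\,(\mathcal Q_{A,B'}+e)}.$$
This implies the claimed ratio. ∎

### A.8. Proof of Theorem 2

Notation in this proof is local. Put $D=pp'$ and identify $\mathbb R^D$ with $p\times p'$ matrices. Take a $q$-CNF formula on $N$ variables, without repeated clauses, and a large constant $K$ to be chosen last. We assume $N$ is large.

**Step 1: an integer program.** Split the variables into $DK$ blocks, indexed by $(e,k)\in[D]\times[K]$, of size at most $\ell=\lceil N/(DK)\rceil$. Choose distinct primes $\pi_1,\dots,\pi_K\in[2^\ell,2^{\ell+1}]$, and set
$$h=\prod_k\pi_k=\Theta_K(2^{N/D}),\qquad\omega=2^{q(\ell+1)}\le h^{2q/K}.$$
Call a quantity *small* if its modulus is at most $\omega^C$, with $C$ depending only on $p,p'$. The number of clauses is small. For $K$ large, all small quantities below are at most $h$.

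A vector $\xi\in\mathbb Z^D$ encodes the assignment whose block $(e,k)$ is read from the last bits of $\xi_e\bmod\pi_k$. By the Chinese remainder theorem, every assignment is encoded by some $\xi\in[0,h)^D$. Let $\mathrm{viol}(\xi)$ count the violated clauses.

Whether a given clause is violated depends on $\xi$ modulo an integer at most $\omega$. Expand each such indicator in characters and take real parts. With $\mathcal S=\{-\omega,\dots,\omega\}^D$, we obtain functions $\varphi_\Theta:\mathbb Z\to\mathbb R$ such that
$$\Big|\mathrm{viol}(\xi)-\sum_{\Theta\in\mathcal S}\varphi_\Theta(\langle\Theta,\xi\rangle)\Big|\le\frac1{10}.$$
The error comes from rounding their values to multiples of $1/(10|\mathcal S|)$. They are bounded by a small integer $\Phi$, and each value is computable in small time.

By symmetry, $\sum_\Theta\langle\Theta,\xi\rangle\Theta=\kappa\xi$ for a small positive integer $\kappa$. Let $F=D\omega h$ and $\eta=1/(10\Phi|\mathcal S|)$. Define $\psi_\Theta(j)=\kappa j^2+\eta\varphi_\Theta(j)$ at the integers of $[-F,F]$, and interpolate linearly. Its second differences are positive, so $\psi_\Theta$ is convex. For $f\in[-F,F]^{\mathcal S}$, put
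$$\mathcal E(f)=\sum_\Theta\psi_\Theta(f_\Theta)-\Big|\sum_\Theta f_\Theta\Theta\Big|^2.$$
This function is concave on each unit cube, so it attains its minimum at an integer point.

At such a point, $\kappa|f|^2-|\sum f_\Theta\Theta|^2$ is an integer. It equals $\kappa$ times the squared distance from $f$ to the subspace $\{(\langle\Theta,\xi\rangle)_\Theta:\xi\in\mathbb R^D\}$. If it is nonzero, then $\mathcal E(f)\ge9/10$. If it is zero, then $f_\Theta=\langle\Theta,\xi\rangle$, and $\xi$ is integral because $\mathcal S$ contains the coordinate vectors. Thus
$$\min\mathcal E\le\eta/10\ \text{ if the formula is satisfiable},\qquad\min\mathcal E\ge9\eta/10\ \text{ otherwise}.\tag{4}$$

**Step 2: one cycle per linear form.** For each $\Theta$, build an alternating cycle of targets and sources $y_0,x_0,y_1,x_1,\dots,y_r=y_0$. We label them by signed coordinate vectors $\bar x_i\in\mathbb R^p$ and $\bar y_i\in\mathbb R^{p'}$ so that
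$$\sum_i\bar x_i(\bar y_i+\bar y_{i+1})^T=0,\qquad\sum_i\bar x_i(\bar y_{i+1}-\bar y_i)^T=4\Theta.\tag{5}$$
To do so, concatenate *loops* $(x,y)$, which have consecutive labels $e_1,x,y,-x,e_1$. A loop contributes $0$ to the first sum and $2x(y-e_1)^T$ to the second. The loops $(x,y)$ and $(-x,-y)$ together contribute $4xy^T$. A small number of loops therefore gives (5).

The loops $(e_k,e_1)$ contribute nothing. Add a small number of them so that each cycle has $r\ge4$, and so that, over all cycles, a fraction $2k/(p(p+1))$ of the sources is labelled $\pm e_k$. The source labels have mean zero.

Give each source and target $2F$ units of mass. Let $S$ be the total on either side, so that $S/h$ is small. In each cycle, split $x_0$ into $2F$ unit atoms indexed by $-F<j\le F$.

Assign features $\alpha(x),\beta(y)\in\mathbb R^3$ as follows. Lay each cycle along the lattice points on the boundary of an $(r-2)\times2$ rectangle, with different rectangles at distance at least 2. The first two features are $\Lambda$ times the lattice position. Call a source-target pair *allowed* if it is consecutive on a cycle. In these two features, allowed pairs have squared distance $\Lambda^2$, and all other source-target pairs have at least $2\Lambda^2$. The third feature is zero, except that in the cycle of $\Theta$,
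$$\beta_3(y_1)=1,\qquad\alpha_3(\text{atom }j\text{ of }x_0)=-\frac{32}S\big(\psi_\Theta(j)-\psi_\Theta(j-1)\big).$$
These values are small. Normalize the masses by $S$, and define on couplings
$$J(P)=\frac18\int|\alpha-\beta|^2\,dP+\frac14\iint\big(\langle\bar x,\bar x'\rangle-\langle\bar y,\bar y'\rangle\big)^2\,dP\,dP.$$
The second term is a constant minus $\frac12|\int\bar x\bar y^T\,dP|^2$.

Suppose $P$ uses only allowed pairs. Then for some $f_\Theta\in[-F,F]$, each source $x_i$ of the cycle of $\Theta$ sends $F+f_\Theta$ units to $y_{i+1}$ and $F-f_\Theta$ units to $y_i$. By (5), $\int\bar x\bar y^T\,dP=\frac4S\sum f_\Theta\Theta$. By convexity, the best choice of atoms to send to $y_1$ contributes $8S^{-2}(\psi_\Theta(f_\Theta)-\psi_\Theta(-F))$, up to a constant. The minimum over these couplings is therefore
$$J_0+8S^{-2}\min\mathcal E,\tag{6}$$
where $J_0$ is an explicit constant.

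Now let $P$ put mass $\nu$ on pairs that are not allowed. In each cycle, keep what each atom of $x_0$ sends to $y_1$, and complete to the unique allowed coupling $P'$. Following the marginal constraints around the cycle shows that the mass on each of its edges changes by at most $2\nu$. Hence $\|P-P'\|_1$ is at most $\nu$ times a small number.

Passing to $P'$ saves at least $\Lambda^2\nu/8$ in the first two features. The rest of $J$ has a small Lipschitz constant, independent of $\Lambda$. A suitable small integer $\Lambda$ thus makes (6) the minimum of $J$ over all couplings. All features and all values of $J$ are small.

**Step 3: squared Euclidean costs.** Put $\theta=h^{-4}$. Place each source at $\big(\bar x,(-\theta\alpha_k(x)/(2k))_{k=1,2,3}\big)\in\mathbb R^{p+3}$, and each target likewise in $\mathbb R^{p'+3}$. Give these points total mass $1/4$ on each side. Add to both clouds three anchors $o_k=(0,ke_k/\theta)$, each of mass $1/4$. Then
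$$|x-o_k|^2=k^2\theta^{-2}+1+\alpha_k(x)+O(\theta^2h^2),\qquad|x-x'|^2=2-2\langle\bar x,\bar x'\rangle+O(\theta^2h^2),\tag{7}$$
and similarly for targets. A coupling that matches corresponding anchors has loss $J+O(\theta^2h^3)$. In particular, GW is small.

Group each cloud into four classes: the non-anchors and the three anchors. Between classes, the costs equal $\theta^{-2}\Delta+O(h)$, where
$$\Delta=\begin{pmatrix}0&1&4&9\\1&0&5&10\\4&5&0&13\\9&10&13&0\end{pmatrix}.$$
An optimal coupling induces a coupling $\bar P$ of classes with $\mathcal Q_{\Delta,\Delta}(\bar P)=O(\theta^4h^2)$. By Birkhoff's theorem, $4\bar P$ dominates $1/24$ times a permutation matrix. That permutation must preserve $\Delta$, so it is the identity. The terms $\bar P_{kk}\bar P_{kl}\Delta_{kl}^2$ then show that the off-diagonal mass is $O(\theta^4h^2)$.

Deleting this mass does not increase the loss. Completing the coupling within classes adds $O(\theta^4h^4)$, because distortions between class-preserving pairs are $O(h)$. Therefore
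$$\mathrm{GW}=J_0+8S^{-2}\min\mathcal E+O(h^{-5}).\tag{8}$$

**Step 4: the spectrum is separated.** The first cost operator is $\theta^{-2}\mathcal D+\mathcal R$, where $\mathcal D$ has the class-constant kernel $\Delta$ and $\|\mathcal R\|=O(h)$. The characteristic polynomial of $\Delta$ is $x^4-392x^2-2456x-2016$. Its signs at $-10,-2,0$ are $-,+,-$, so it has four distinct nonzero roots. This gives four separated eigenvalues of order $\theta^{-2}$.

The null space of $\mathcal D$ consists of the centered functions that vanish at the anchors. By (7), the compression of $\mathcal R$ to it is within $o(1)$ of the operator with kernel $-2\langle\bar x,\bar x'\rangle$. The nonzero eigenvalues of that operator are $-k/(p(p+1))$, for $1\le k\le p$.

Removing the off-diagonal block $X$ of a symmetric $2\times2$ block matrix moves its eigenvalues by at most $\|X\|^2$ divided by the distance between the spectra of the diagonal blocks (Mathias, 1998). Here that is $O(h^2\theta^2)=o(1)$. We have thus located $p+4$ eigenvalues. The rank is at most $p+5$, so at most one other is nonzero, and it is $o(1)$. Hence $s_\gamma=0$ for some $\gamma(p)>0$.

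**Step 5: conclusion.** The instance has at most $h\omega^C$ points and $L=O(\log h)$, and it is built in time $h\omega^C$. By (4) and (8), an estimate of GW within a factor $1+\varepsilon$ decides satisfiability, for $\varepsilon=h^{-2}\omega^{-C}$. The assumed algorithm therefore solves $q$-SAT in time
$$h^{\sigma+2\tau}\,\omega^{C'}\,\mathrm{poly}(N)\le2^{N(\sigma+2\tau+2C'q/K)/D}\,\mathrm{poly}(N),$$
where $C'$ is independent of $q$ and $K$. Suppose $\sigma+2\tau=(1-3\delta)D$ with $\delta>0$. For each $q$, choose $K$ large enough that $2C'q/K\le\delta D$. This solves every $q$-SAT in time $O(2^{(1-\delta)N})$, contradicting SETH. Hence $\sigma+2\tau\ge pp'$. ∎
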